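\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{The Condition-Number Threshold for Recovering the Efficient Frontier
from Gaussian Returns without Short Selling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the true (annealed) efficient frontier of the mean-variance model can be recovered from one (quenched) sample when short selling is prohibited. The sample consists of $p=\alpha N$ independent Gaussian return vectors of $N$ assets, with known means and an unknown covariance whose eigenvalues lie in $[1,\kappa]$. If short selling is allowed and $\alpha>1$, multiplying the sample risk by $\alpha/(\alpha-1)$ recovers the frontier for every covariance. We prove that no covariance-free correction exists for long-only portfolios, and we locate the breakdown. For every fixed $\alpha\ge1$, the minimal risk can be estimated with uniformly vanishing relative error if and only if $\kappa=o((\log^*N)^2)$, where $\log^*$ is the iterated logarithm. More precisely, for $N$ and $\kappa$ above absolute constants, the minimax relative error is $\exp\{-\Theta(\log^*N/\sqrt\kappa)\}$ up to factors depending on $\alpha$. The upper bound holds along the whole frontier, apart from its extreme high-return end. Above the threshold, the uncorrected sample minimal risk is minimax up to a constant factor for all $p\ge N$.
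\end{abstract}
\maketitle

\section{Introduction}

The mean-variance model of Markowitz \cite{Markowitz} has two efficient frontiers. The annealed frontier, computed from the true covariance, describes what the market offers. The quenched frontier, computed from $p$ observed periods, is what the investor sees. When $p$ is comparable to the number of assets $N$, the two differ, and their relation has been studied in both statistical mechanics and statistics.

For example, Pafka and Kondor found that the sample minimal risk is too small by the factor $1-N/p$ \cite{Pafka}. Shinzato solved the primal problem of risk minimization and the dual problem of return maximization by replica analysis, and obtained this factor along the entire frontier \cite{Shinzato}. Varga-Haszonits et al.\ stressed that the factor does not depend on the covariance \cite{VH}. For Gaussian returns, this follows rigorously from the exact distributions of Kan and Smith \cite{Kan} and El Karoui \cite{ElKaroui}. Hence the annealed frontier can be read off from the quenched one, even though the covariance cannot be learned. Related estimators of an unconstrained quadratic optimum were given by Fan et al.\ under sparsity \cite{Fan}, and by Kong and Valiant for $p=o(N)$ \cite{Kong}. The latter authors also showed that some restriction on the covariance is necessary when $p/N$ is small.

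These results all rest on a closed formula for the optimum, which requires short selling. For long-only portfolios, Jagannathan and Ma observed that the constraint acts as a regularizer \cite{JM}. Kondor et al.\ gave a replica solution for independent assets \cite{Kondor}, and Kercheval and Sowunmi analyzed one-factor markets \cite{Kercheval}. Polynomial approximation and moment matching determine how well sums of nonsmooth functions of single coordinates can be estimated \cite{LNS,CaiLow}, but a general long-only optimum is not such a sum. None of these works decides whether the long-only frontier admits a correction valid for every covariance.

The aim of this paper is to settle that question and to determine how much must be assumed about the covariance. No such correction exists, however large the fixed ratio $p/N$ may be. Recovery is possible exactly when the bound $\kappa$ on the condition number is $o((\log^*N)^2)$. The optimal error has the form $e^{-\Theta(T/\sqrt\kappa)}$ familiar from $T$ steps of Nesterov's method \cite{Nesterov}, with $T=\log^*N$. In this sense, a sample of proportional size is worth $\Theta(\log^*N)$ exact multiplications by the true covariance.

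Section \ref{sec:model} sets up the primal and dual problems. Section \ref{sec:main} states the lower and upper bounds and deduces the threshold. Section \ref{sec:quenched} compares the optimal error with that of the quenched value, and Section \ref{sec:conc} concludes. All proofs are given in the appendices.

\section{Model setting}\label{sec:model}

We write $\|a\|$ for the Euclidean norm. For $a,b\in\R^N$, we put $\ip ab=a\cdot b/N$ and $|a|=\ip aa^{1/2}$, and $e=(1,\dots,1)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Finally,
\[
L_N=\log^*N
\]
is the number of logarithms needed to bring $N$ down to at most $1$.

\subsection{Primal problem}

As in Ref.~\cite{Shinzato}, the vector $r$ of mean returns is known and has been subtracted from the data. We normalize it by $|r|\le1$. The centered returns $x_1,\dots,x_p$ are independent with law $\mathcal N(0,\Sigma)$, where $\alpha=p/N\ge1$. The covariance is an unknown member of
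\[
\mathcal S(\kappa)=\{\Sigma:\ I\preceq\Sigma\preceq\kappa I\}.
\]
The long-only portfolios satisfying the budget constraint form the set $\mathcal P=\{w\ge0:\ip ew=1\}$. The annealed frontier and the minimal risk are
\begin{equation}\label{eq:primal}
\ve(R)=\min\big\{\tfrac12\ip w{\Sigma w}:\ w\in\mathcal P,\ \ip rw\ge R\big\},
\qquad
\ve_{\min}=\min_{w\in\mathcal P}\tfrac12\ip w{\Sigma w}.
\end{equation}
These risks are per period, so they are those of Ref.~\cite{Shinzato} divided by $\alpha$. Replacing $\Sigma$ by $p^{-1}\sum_\mu x_\mu x_\mu^{\rm T}$ gives the quenched values $\ve^{\rm q}(R)$ and $\ve^{\rm q}_{\min}$.

A correction of the quenched value may use the whole sample. We therefore measure the best possible correction by
\[
\Delta(N,p,\kappa)=\inf_{\hat\ve}\ \sup_{\Sigma\in\mathcal S(\kappa)}
\E\left|\frac{\hat\ve}{\ve_{\min}}-1\right|,
\]
where $\hat\ve$ ranges over all estimators, possibly randomized and depending on $\kappa$.

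For comparison, suppose that short selling is allowed, that both constraints are equalities, and that $r$ is not parallel to $e$. Then $\ve^{\rm q}(R)/\ve(R)$ has the law of $\chi^2_{p-N+2}/p$ for every $\Sigma$ \cite{Kan,ElKaroui}. At fixed $\alpha>1$, the corrected value thus has relative error $O(N^{-1/2})$, even for $\kappa=\infty$.

\subsection{Dual problem}

The dual frontier is
\[
R'(\ve')=\max\big\{\ip rw:\ w\in\mathcal P,\ \tfrac12\ip w{\Sigma w}\le\ve'\big\}
=\max\{R:\ \ve(R)\le\ve'\}.
\]
Thus a uniform estimate of the primal frontier gives an estimate of the dual one by inversion. We estimate the frontier on the range $R\le\bar R$, where
\[
\bar R=\max\{\ip rw:\ w\in\mathcal P,\ |w|\le L_N\}-1/L_N .
\]
For large $N$, this range contains every return that can be exceeded by a fixed margin with bounded investment concentration $|w|^2$.

\section{Minimax analysis}\label{sec:main}

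\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $N_0$ and $\kappa_0\ge2$ such that, for $p\ge N\ge N_0$ and $\kappa\ge\kappa_0$,
\[
\Delta(N,p,\kappa)\ \ge\ c\,\frac Np\,\exp\Big(-C\,\frac{\log^*N}{\sqrt\kappa}\Big).
\]
\end{theorem}

The proof is in Appendices \ref{app:code} and \ref{app:market}. We hide one bit in the covariance by a tree of secret-sharing codes. Each level of the tree improves the secrecy exponentially, so $O(\log^*N)$ levels make the bit invisible in the sample. The long-only constraint nevertheless allows the optimization to decode it.

The main difficulty is to decode without losing a constant factor at each level, since such losses would make the bound tend to zero for every $\kappa$. We construct codes that lose almost no distance, and whose distance is certified by a nonnegative factorization of bounded norm. The norms add over $m$ levels, and a certificate of norm $O(m)$ becomes a quadratic program of condition number $O(m^2)$. A constant factor is therefore lost only once in about $\sqrt\kappa$ levels.

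The passage from nonnegative factorizations to convex programs is due to Yannakakis \cite{Yannakakis}. The link between moment matching and secret sharing appears in Ref.~\cite{BIVW}, and amplifying distance by grouping letters is a standard device of coding theory \cite{ABNNR}.

\subsection{Upper bound and threshold}

\begin{theorem}\label{thm:upper}
For $p\ge N\ge N_0$, $\kappa\ge1$, and $|r|\le1$, there is an estimator $\hat\ve(\cdot)$ such that, for every $\Sigma\in\mathcal S(\kappa)$,
\[
\E\sup_{R\le\bar R}\left|\frac{\hat\ve(R)}{\ve(R)}-1\right|
\ \le\ C\exp\Big(-c\,\frac{\log^*N}{\sqrt\kappa}\Big).
\]
\end{theorem}

The proof is in Appendices \ref{app:circuit} and \ref{app:est}. We construct random vectors whose expectations follow the accelerated gradient method for the true covariance. Each step costs a bounded number of exponentials in their fluctuations. Averaging over $N$ assets still removes those fluctuations after $c\log^*N$ steps. Unbiased estimation of polynomials in $\Sigma$ was used for linear iterations in Ref.~\cite{Kong}; here the projection onto $w\ge0$ must also be reproduced.

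Since $\ve(R)=\ve_{\min}$ for $R\le-\sqrt\kappa$, the two theorems combine as follows.

\begin{corollary}\label{cor}
Fix $\alpha\ge1$, let $p=\lceil\alpha N\rceil$, and let $\kappa_N\ge1$ be any sequence. Then
\[
\Delta(N,p,\kappa_N)\to0
\quad\Longleftrightarrow\quad
\kappa_N=o\big((\log^*N)^2\big).
\]
The same criterion governs uniform recovery of $\ve(R)$ on $R\le\bar R$.
\end{corollary}

Two comments are in order. First, the obstruction is not confined to the minimal risk. For a suitable $r$, the bound of Theorem \ref{thm:lower} also holds at an interior point of the primal frontier and at one of the dual frontier (see the end of Appendix \ref{app:market}). Second, the results are asymptotic and concern the worst covariance in the class. The constants are large, and the estimator is not proposed for practical use.

\section{Comparison with the quenched value}\label{sec:quenched}

Above the threshold, no processing of the sample improves on the uncorrected quenched value by more than a constant factor.

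\begin{theorem}\label{thm:plug}
Let $p\ge N\ge N_0$ and $\max\{\kappa_0,(\log^*N)^2\}\le\kappa\le\infty$. Then
\[
c\Big(\frac Np+\frac1{\sqrt p}\Big)\le\Delta(N,p,\kappa)
\le\sup_{\Sigma\succ0}\E\left|\frac{\ve^{\rm q}_{\min}}{\ve_{\min}}-1\right|
\le C\Big(\frac Np+\frac1{\sqrt p}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:plug}. For an unrestricted covariance, a small relative error $\delta$ therefore requires $p\asymp N/\delta+\delta^{-2}$ periods. With short selling, $p=N+O(\delta^{-2})$ periods suffice by the chi-square law. Thus the constraint that stabilizes the sample portfolio makes the true minimal risk harder to learn in the worst case.

\section{Conclusion and future research}\label{sec:conc}

The covariance-free relation between the quenched and annealed frontiers does not survive a ban on short selling. For Gaussian returns and proportional sample size, recovery is possible precisely when $\kappa=o((\log^*N)^2)$. Above this scale, the sample minimal risk is already optimal up to constants.

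Several questions remain. We have not determined the constant in the exponent. Below the threshold, our bounds also differ by a factor $N/p$ when $p/N\to\infty$. It would be useful to extend Theorem \ref{thm:upper} to non-Gaussian returns, and to characterize the covariance structures that permit polynomial rates.

\appendix

\section{Preliminaries}\label{app:pre}

Let $\rho$ be the probability density proportional to $\prod_{k\ge1}(\sin a_kx/a_kx)^2$, where $a_k=k^{-4/3}/8$. Its characteristic function $\hat\rho$ is supported in $[-1,1]$, because $2\sum a_k\le1$. Each factor with $a_k|x|\ge2$ is at most $1/4$, so $\rho(x)\le Ce^{-\sqrt{|x|}}$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{k\in\Z}\rho(k-z)e^{it(k-z)}=\hat\rho(t)\qquad(z\in\R,\ |t|\le1).
\end{equation}
Bernstein's inequality for functions with spectrum in $[-1,1]$ \cite{Boas} gives
\begin{equation}\label{eq:bern}
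\int|\rho^{(k)}|\le1\qquad(k\ge0).
\end{equation}

We also use the following bound \cite{DS}. For a $p\times n$ standard Gaussian matrix with $n\le p$, each of the events
\begin{equation}\label{eq:DS}
s_{\max}>\sqrt p+\sqrt n+t,\qquad s_{\min}<\sqrt p-\sqrt n-t
\end{equation}
for its extreme singular values has probability at most $e^{-t^2/2}$.

\section{Codes with nonnegative certificates}\label{app:code}

An \emph{encoding} is a random procedure that turns a secret $s$ into a word. An \emph{outcome} records the secret, the random choices, and the word. A \emph{kernel} is a function of two outcomes; primes refer to the second one. We write $d(x,x')$ for the fraction of positions at which two words differ.

A kernel is \emph{$(\Gamma,D)$-positive} if it equals $a\cdot b'$, where $a\in\R_+^D$ depends only on the first outcome, $b'\in\R_+^D$ depends only on the second, and $\sup\|a\|\sup\|b'\|\le\Gamma$. We use three rules.

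\begin{enumerate}
\item If the $F_i$ are $(\Gamma_i,D_i)$-positive and $c_i\ge0$, then $\sum c_iF_i$ is $(\sum c_i\Gamma_i,\sum D_i)$-positive, and $\prod F_i$ is $(\prod\Gamma_i,\prod D_i)$-positive. This follows by balancing the two norms and taking direct sums or tensor products.
\item A function of one outcome with values in $[0,\Gamma]$ is $(\Gamma,1)$-positive.
\item On an alphabet of size $Q$, the kernel $\ind{y=y'}$ is $(1,Q)$-positive, and $\ind{y\ne y'}$ is $(2,4Q)$-positive. For the first, use indicator vectors. For the second, embed the alphabet in $\F_2^k$ with $2^k<2Q$, and write $\ind{y\ne y'}=2\avg_\phi\ind{\phi\cdot y=1+\phi\cdot y'}$.
\end{enumerate}

\begin{lemma}\label{lem:bit}
There is an absolute constant $c_1\in(0,1]$ with the following property. For every sufficiently large power of two $n$, a bit $s$ can be encoded as a word $y$ of length $n^{12}$ over at most $n^2$ letters, so that
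\begin{enumerate}
\item[(a)] the laws of any $c\sqrt n$ letters under $s=0$ and $s=1$ are within $e^{-n^c}$ in total variation;
\item[(b)] $d(y,y')-c_1\ind{s\ne s'}$ is $(C,n^C)$-positive.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $z$, let $[z]$ be a random integer equal to $k$ with probability $\rho(k-z)$. This is a probability law by Eq.~\eqref{eq:poisson}. All such draws use fresh randomness.

Let $\xi_1,\dots,\xi_J\in\{\pm1\}^n$, with $J=n^{12}$, be a $12$-wise independent family of uniform signs. For instance, take one bit of each value of the polynomials of degree at most $11$ over $\F_n$. For an even constant $\Lambda$ chosen below, put
\[
u_i=\Lambda\big([s/2]-s/2\big)\quad(i\le n),\qquad
z_j=n^{-1/2}\xi_j\cdot u,\qquad y_j=[z_j]\quad(j\le J).
\]

\emph{Secrecy.} Let $I$ be a set of at most $\sqrt n/\Lambda$ positions. The probability that $y_j=k_j$ for all $j\in I$ is $\E\prod_{j\in I}\rho(k_j-z_j)$. By Fourier inversion, it depends on $s$ only through the characteristic functions of the $u_i/\Lambda$ at points of modulus at most $\Lambda|I|/\sqrt n\le1$. By Eq.~\eqref{eq:poisson}, it does not depend on $s$.

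Call an outcome good if
\[
\avg_i|u_i/\Lambda|^{12}\le C_0,\qquad \avg_j|y_j-z_j|^{12}\le C_0,
\]
where $C_0=1+\sup_z\E|[z]-z|^{12}$. Truncating the rounding errors at $n^{1/48}$ and applying Hoeffding's inequality shows that this fails with probability at most $e^{-n^c}$. On failure, we substitute a fixed good outcome with the same secret. This proves (a), after decreasing $c$.

All outcomes are now good. By $12$-wise independence and Khintchine's inequality,
\begin{equation}\label{eq:iso}
\avg_j(z_j^{12}+y_j^{12})\le C(\Lambda),\qquad
\avg_j(z_j-z_j')^2=\avg_i(u_i-u_i')^2 .
\end{equation}
In particular, all $u_i,z_j,y_j$ are $O(n)$.

\emph{Certificate.} Let $F\ge0$ be defined on a product of subsets of $\Z$ or of $\Z^2$, and suppose $F(k,k')\le C\omega(k)^4\omega(k')^4$, where $\omega(k)=1+\|k\|$. Then
\begin{equation}\label{eq:lattice}
F(k,k')=\sum_l\big(\ind{k=l}\,\omega(l)^6\big)\big(F(l,k')\,\omega(l)^{-6}\big).
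\end{equation}
The two vectors are nonnegative, with squared norms at most $\omega(k)^{12}$ and $C\omega(k')^8$. Hence an average of such kernels over positions is $(C,n^C)$-positive whenever the average twelfth moments of the arguments are bounded. By Jensen's inequality, this remains true if we take expectations over independently randomized arguments.

Suppose first that $s\ne s'$ are fixed. Then $(u_i-u_i')^2-\Lambda^2/4\ge0$. Let $\tilde z_j$ be the unbiased random rounding of $z_j$ to the two nearest integers. For $M>0$, put $h(y,k)=2(y-k)^2+2k^4/M$. Then
\[
M\ind{y\ne y'}+h(y,k)+h(y',k')-(k-k')^2\ge0 .
\]
Indeed, for $y=y'$ this is the triangle inequality, and for $y\ne y'$ it follows from $2k^2\le M/2+2k^4/M$.

Apply Eq.~\eqref{eq:lattice} to both kernels, with $(y,k)=(y_j,\tilde z_j)$ in the second. Average over positions and add. The squared distances cancel by Eq.~\eqref{eq:iso}, so
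\[
M\,d(y,y')+H+H'-\Lambda^2/4,\qquad
H=\avg_j\big(\E h(y_j,\tilde z_j)-\operatorname{Var}\tilde z_j\big),
\]
is $(C(\Lambda,M),n^C)$-positive. Here $-1/4\le H\le C_1+C(\Lambda)/M$, with $C_1$ independent of $\Lambda$ and $M$. Choose $\Lambda$, and then $M$, so that $H\le\Lambda^2/16$.

Adding $\Lambda^2/16-H$ and $\Lambda^2/16-H'$ shows that $d(y,y')-c_1$ is $(C,n^C)$-positive, with $c_1=\Lambda^2/8M$. For $s=s'$, the kernel $d(y,y')$ is positive by rule 3. Multiplying the four cases by their indicators and adding gives (b).
\end{proof}

The next lemma raises $c_1$ almost to $1$ while keeping the norm of the certificate bounded.

\begin{lemma}\label{lem:level}
Let $n$ be a sufficiently large power of two, and let $1\le\nu,\mu\le\log_2n$ be integers. A secret $s\in\F_2^\nu$ can be encoded as a word $x$ over $\F_2^\mu$, of length $B$ with $8\le B\le\exp(C\log^3n)$, so that
\begin{enumerate}
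\item[(a)] the laws of any $n^{1/3}$ letters under any two secrets are within $e^{-n^c}$ in total variation;
\item[(b)] $d(x,x')-(1-2^{-\mu})^2\ind{s\ne s'}$ is $(C,B/4)$-positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode the bits $\phi\cdot s$, for $\phi\in\F_2^\nu$, independently by Lemma \ref{lem:bit}. Let $y$ be the concatenation. Put $A=1-d(y,y')$ and $\vartheta=1-c_1/2$. Then $A$ is $(1,n^C)$-positive, and
\[
F=d(y,y')-\tfrac12c_1\ind{s\ne s'}
\]
is $(C,n^C)$-positive. Moreover, $F=\vartheta-A$ when $s\ne s'$.

Choose $K\le C\log n$ with $\vartheta^K\le2^{-\mu}$. Form the word of all ordered $K$-tuples of letters of $y$, with repetition of positions allowed. Two such words are at distance $1-A^K$, and
\begin{equation}\label{eq:amplify}
1-A^K-(1-\vartheta^K)\ind{s\ne s'}
=\ind{s=s'}(1-A^K)+\ind{s\ne s'}\,F\sum_{i=0}^{K-1}\vartheta^{K-1-i}A^i .
\end{equation}
Being a Hamming distance, $1-A^K$ is $(2,n^{CK})$-positive. The coefficients in the sum add to at most $2/c_1$. Thus the right-hand side is $(C,n^{CK})$-positive, with $C$ independent of $K$.

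Embed the tuples in $\F_2^k$, where $k\le C\log^2n$. Replace each tuple by its images under all linear maps $\F_2^k\to\F_2^\mu$. This multiplies distances by exactly $1-2^{-\mu}$. Adding a bounded nonnegative multiple of $\ind{s\ne s'}$ gives the kernel in (b). Finally, repeat the whole word until its length is at least $8$ and at least four times the dimension of the certificate.

Each letter of $x$ depends on at most $K$ letters of $y$, and $Kn^{1/3}\le c\sqrt n$. Summing the bound of Lemma \ref{lem:bit}(a) over the $2^\nu\le n$ encodings proves (a).
\end{proof}

\begin{lemma}\label{lem:tree}
There is an absolute constant $\delta_0>0$ with the following property. For $N\ge N_0$ and every integer $1\le m\le L_N$, there is a tree with at most $\sqrt N$ leaves, whose height $t\le CL_N$ is a multiple of $m$. Internal nodes of equal height have equally many children, at least $8$. The tree has a random labeling, generated from a bit at the root, such that:
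\begin{enumerate}
\item[(a)] Nodes whose height is a multiple of $m$ carry bits. Let such an internal node carry $s$, and let $x\in\{0,1\}^B$ be the word $m$ generations below it. Then $d(x,x')-\gamma|s-s'|$ is $(Cm,B/2)$-positive, for some fixed $\gamma\in[1/16,1]$.
\item[(b)] If each leaf bit is revealed independently with probability $\delta_0$, then the laws of the observation under the two root bits are within $N^{-2}$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
A node of height $j$ carries an element of $\F_2^{\nu_j}$, where $\nu_j=1+(j\bmod m)$. Its children carry the letters of its encoding by Lemma \ref{lem:level}, with parameters $(n_j,\nu_j,\nu_{j-1})$ and fresh randomness.

Let $c_2$ be a small absolute constant and $n_1$ a large absolute power of two. Let $n_*$ be the least power of two above $(2\log N)^{1/c_2}$, and put
\[
n_{j+1}=\min\big\{2^{\lfloor n_j^{c_2/4}\rfloor},\,n_*\big\}.
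\]
This sequence reaches $n_*$ within $CL_N$ steps. Let $t$ be the first multiple of $m$ with $n_t=n_*$. For large $N$ we have $2^{j+1}\le n_j$ for all $j\le t$, so Lemma \ref{lem:level} applies. The number of leaves is at most $\exp(Ct\log^3n_*)\le\sqrt N$.

For (a), let $d_j$ be the distance between two labelings of the subtree, $j$ generations above $x$. Thus $d_0=d(x,x')$ and $d_m=|s-s'|$. With $\gamma_j=(1-2^{-j-1})^2$,
\[
d_0-\Big(\prod_{j<m}\gamma_j\Big)d_m
=\sum_{j<m}\Big(\prod_{i<j}\gamma_i\Big)(d_j-\gamma_jd_{j+1}).
\]
The $j$th difference is an average of kernels from Lemma \ref{lem:level}(b), so it is $(C,8^{-j}B/4)$-positive. Since $\prod_{j\ge0}\gamma_j>1/16$, (a) follows.

For (b), say that a channel has \emph{leak} $\delta$ if all its output laws dominate one measure of mass $1-\delta$. Such a channel can be simulated from the channel that reveals its input with probability $\delta$ and otherwise reveals nothing. We claim that the channel from a label of height $j\ge1$ to the observed leaves below it has leak $\delta_j=\exp(-n_j^{c_2})$.

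Let $B_j$ be the number of children at height $j$. Choose $\delta_0$ with $B_1\delta_0\le1/2$. Our choice of $n_j$ gives $B_j\delta_{j-1}\le1/2$ for $j\ge2$ as well. By induction, the observation can be simulated by revealing each child independently with probability $\delta_{j-1}$. At least $k$ children are revealed with probability at most $(B_j\delta_{j-1})^k\le2^{-k}$.

Hence any two output laws are within $2^{-n_j^{1/3}}+e^{-n_j^c}$ in total variation. There are at most $n_j$ of these laws, so their common part has mass at least $1-\delta_j$ if $c_2$ is small and $n_1$ is large. This proves the claim, and $\delta_t\le N^{-2}$.
\end{proof}

\section{Construction of the market and proof of Theorem \ref{thm:lower}}\label{app:market}

Fix $m\le L_N$, to be chosen below, and put $\eta=10^{-3}$ and $\lambda=\eta^2/32$.

\subsection{Decoding $m$ generations}

Consider a node as in Lemma \ref{lem:tree}(a). Scale its certificate so that $\|a\|\le1$ and $\|b'\|\le\Gamma$, where $\Gamma=Cm\ge1$. Let $W$ be the linear span of the points $(1,x/\sqrt B,a,s)$ over all outcomes. For an input $g\in\R^B$ and a variable $\omega=(\tau,v,a,y)\ge0$, define the energy
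\begin{equation}\label{eq:module}
(\tau-1)^2+\|v-g\|^2+\eta^2(\|a\|^2+y^2)+\Gamma^2\operatorname{dist}(\omega,W)^2 .
\end{equation}
Suppose that $\|g-x'/\sqrt B\|\le\eta$ for an outcome with secret $s'$. We claim that the minimizer satisfies
\begin{equation}\label{eq:decode}
\|\omega\|\le3,\qquad y\le\tfrac16\ \text{ if }s'=0,\qquad y\ge\tfrac56\ \text{ if }s'=1 .
\end{equation}

The point of $W$ belonging to this outcome is nonnegative and has energy at most $3\eta^2$. At the minimizer, therefore,
\[
|\tau-1|\le2\eta,\quad \|v-x'/\sqrt B\|\le3\eta,\quad
\|a\|^2+y^2\le3,\quad \operatorname{dist}(\omega,W)\le2\eta/\Gamma .
\]
By the certificate, the linear functional
\[
\psi(\omega)=\tau\avg_jx_j'+B^{-1/2}\sum_j(1-2x_j')v_j
-\gamma\big(\tau s'+(1-2s')y\big)-a\cdot b'
\]
vanishes on $W$. Its norm is at most $2\Gamma$, so $|\psi(\omega)|\le4\eta$. Its first two terms sum to zero at $(\tau,v)=(1,x'/\sqrt B)$, and hence to at most $5\eta$ at the minimizer. Since $a\cdot b'\ge0$, we obtain $\tau s'+(1-2s')y\le144\eta$. This proves Eq.~\eqref{eq:decode}.

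We follow this layer by two rounding layers. They have scalar variables $y_1,y_2\ge0$ and energies
\begin{equation}\label{eq:round}
(y_1-2+3y)^2,\qquad (y_2-1+y_1)^2 .
\end{equation}
Each of the three energies has the form $\|U\omega-Ag-f\|^2$. Here $\omega$ is the new variable, $g$ is the preceding one, and
\begin{equation}\label{eq:bounds}
\eta^2I\preceq U^{\rm T}U\preceq2\Gamma^2I,\qquad\|A\|\le3,\qquad\|f\|\le2 .
\end{equation}
None of $U,A,f$ depends on the labeling.

\subsection{Chaining the layers}

A leaf with bit $x$ receives the function $G(y)=(y-x)^2$ on $y\ge0$. Each layer transforms such a function by
\begin{equation}\label{eq:rec}
G_{\rm new}(\omega)=\min_{g\ge0}\big\{\lambda^{-2}G_{\rm old}(g)+\|U\omega-Ag-f\|^2\big\}.
\end{equation}
For the layer \eqref{eq:module}, we take $G_{\rm old}(g)=B^{-1}\sum_jG_j(\sqrt B\,g_j)$. The $G_j$ are the last functions built at the $B$ descendants $m$ generations below.

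Every resulting $G$ has the property that $G-\frac12\eta^2\|\cdot\|^2$ is convex. This passes through Eq.~\eqref{eq:rec}, because $\|U\omega-Ag\|^2\ge\frac12\eta^2\|\omega\|^2-9\|g\|^2$ and $\eta^2/2\lambda^2\ge9$.

Let $g^\circ$ minimize $G_{\rm old}$, and suppose $\|g^\circ\|\le3$. Let $(g,\omega)\ge0$ be the joint minimizer in Eq.~\eqref{eq:rec}. Comparison with $(g^\circ,0)$ gives $\eta^2\|g-g^\circ\|^2/2\lambda^2\le121$, so
\[
\|g-g^\circ\|\le\eta/2 .
\]
Thus each new minimizer is the response of its layer to an input within $\eta/2$ of the preceding minimizer. By Eqs.~\eqref{eq:decode} and \eqref{eq:round} and induction on the height, the last function at each node is minimized within $\eta/2$ of that node's bit.

Now take independently labeled copies of the tree, all with the same root bit $s$. Use enough copies that the total number $\ell$ of leaves lies in $[N/16,N/8]$. Average the root functions as above. Then add a last layer with energy $\|\omega+\chi g\|^2$, where $\chi\in\{0,1\}$, and let $V_\chi$ be the resulting minimum. We have
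\[
V_1-V_0=\min_{g\ge0}\big\{\lambda^{-2}\big(G_{\rm old}(g)-G_{\rm old}(g^\circ)\big)+\|g\|^2\big\}
\in\big[\tfrac12\|g^\circ\|^2,\ \|g^\circ\|^2\big].
\]
Since $\|g^\circ\|$ is within $\eta$ of $s$,
\begin{equation}\label{eq:gap}
V_1-V_0\le0.01\ \text{ if }s=0,\qquad V_1-V_0\ge0.49\ \text{ if }s=1 .
\end{equation}

There are $K=3t/m+1$ layers above the leaves, and at most $4\ell\le N/2$ variables in all. Unroll the recursion, and divide the variables of each layer by the square root of its number of blocks. This gives
\[
\lambda^{2K}V_\chi=\min_{\omega_0,\dots,\omega_K\ge0}\ \sum_{k=0}^K\lambda^{2k}\|U_k\omega_k-A_k\omega_{k-1}-f_k\|^2 .
\]
The bounds \eqref{eq:bounds} still hold. Moreover, $U_0=I$, $A_0=0$, and $f_0=x/\sqrt\ell$, where $x$ is the vector of leaf bits. Rescaling $\omega_k$ by $\varsigma\sqrt N\lambda^k$, with $0<\varsigma\le\eta/8$, we obtain
\begin{equation}\label{eq:nnls}
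\varsigma^2\lambda^{2K}V_\chi=N^{-1}\min_{\omega\ge0}\|\mathcal U\omega-h\|^2 .
\end{equation}
The matrix $\mathcal U$ has diagonal blocks $U_k$ and subdiagonal blocks $-\lambda A_k$, so its singular values lie in $[\eta/2,2\Gamma]$. Also $\|h\|\le2\varsigma\sqrt N$. Only the block $h_0=\varsigma\sqrt{N/\ell}\,x$ depends on the labeling.

\subsection{The covariance}

Write a portfolio as $w=(\omega,u)$, where $u$ holds the remaining assets, at least $N/2$ of them. Let $\Pi$ subtract from $u$ its mean. Define $\Sigma_0$ by
\[
w^{\rm T}\Sigma_0w=\frac{(e\cdot w)^2}N+\Big\|\mathcal U\omega-\frac{e\cdot w}N\,h\Big\|^2+\|\Pi u\|^2 .
\]
This form is at most $Cm^2\|w\|^2$. If it is at most $1$, then $|e\cdot w|\le\sqrt N$, $\|\omega\|\le6/\eta$, and $\|\Pi u\|\le1$, which imply $\|w\|\le C$. Hence a fixed constant multiple of $\Sigma_0$ lies in $\mathcal S(\kappa_0m^2)$, for an absolute constant $\kappa_0$. We take
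\[
m=\min\big\{\lfloor\sqrt{\kappa/\kappa_0}\rfloor,\ L_N\big\},
\qquad\text{so that}\qquad K\le C\big(1+L_N/\sqrt\kappa\big).
\]
A known scale factor does not affect relative errors, so we work with $\Sigma_0$.

At the minimizer in Eq.~\eqref{eq:nnls}, $\mathcal U\omega$ is the projection of $h$ onto a cone. Thus $\|\omega\|\le4\varsigma\sqrt N/\eta$, and $\sum_i\omega_i\le N/2$. The rest of the budget can be spread equally over $u$, with weights at least $1/2$. Consequently,
\begin{equation}\label{eq:value}
\ve_{\min}(\Sigma_0)=\tfrac12\big(1+\varsigma^2\lambda^{2K}V_\chi\big)\le\tfrac12+2\varsigma^2 .
\end{equation}

\subsection{Indistinguishability}

With independent standard Gaussian $\zeta_0,\zeta_1,\zeta_2$ of the appropriate dimensions, the vector
\[
N^{-1/2}\big(\zeta_0-h\cdot\zeta_1/\sqrt N\big)\,e+\big(\mathcal U^{\rm T}\zeta_1,\ \Pi\zeta_2\big)
\]
has covariance $\Sigma_0$. The labeling therefore enters the $p$ returns only through a vector of law $\mathcal N(-\Xi h_0/\sqrt N,I_p)$. Here $\Xi$ is the $p\times\ell$ Gaussian matrix formed from the leaf coordinates of the $\zeta_1$.

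Suppose that we observe $\tilde h\sim\mathcal N(h_0,\sigma^2I)$, where $\sigma=\sqrt{N/p}/3$. Draw the $\zeta_1$ and $\zeta_2$ ourselves. By Eq.~\eqref{eq:DS}, $\|\Xi\|\le3\sqrt p$ except with probability $e^{-p/2}$. On this event,
\[
-\Xi\tilde h/\sqrt N+\mathcal N\big(0,\ I_p-\sigma^2\Xi\Xi^{\rm T}/N\big)
\]
has the required law. Thus $\tilde h$ lets us simulate a sample for each value of $\chi$, up to $e^{-p/2}$ in total variation.

The two possible laws of a coordinate of $\tilde h$ are within $4\varsigma/\sigma$ in total variation. Choose $\varsigma=c\sqrt{N/p}$ so that this is at most $\delta_0$. Then $\tilde h$ can be simulated from the observation in Lemma \ref{lem:tree}(b). There are fewer than $N$ trees, so no procedure guesses a uniform $s$ from $\tilde h$ with probability above $1/2+1/N$.

Suppose that an estimator had expected relative error below $\varsigma^2\lambda^{2K}/200$ throughout $\mathcal S(\kappa)$. Apply it to both simulated samples. By Markov's inequality, with probability at least $4/5-2e^{-p/2}$, both absolute errors are below $\varsigma^2\lambda^{2K}/20$. By Eqs.~\eqref{eq:gap} and \eqref{eq:value}, the difference of the two estimates then determines $s$. This is a contradiction. Hence $\Delta\ge\varsigma^2\lambda^{2K}/200$, which proves Theorem \ref{thm:lower}. \qed

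\medskip
To reach interior points of the frontier, let $r$ equal $+1$ and $-1$ on $\lfloor N/4\rfloor$ coordinates of $u$ each, and $0$ elsewhere. For $0\le R\le|r|^2/2$, the optimum has $\Pi u=Rr/|r|^2$. Therefore
\[
\ve(R)=\ve_{\min}+\frac{R^2}{2|r|^2}
\]
for $\Sigma_0$. Each of $\ve(1/5)$ and $R'(0.55)$ thus determines $\ve_{\min}$ through a known Lipschitz map, and obeys the same lower bound.

\section{Taking positive parts in expectation}\label{app:circuit}

For a random vector $a\in\R^N$ and a random matrix $M$ with $N$ rows, put
\[
\|a\|_q=\big(\E\avg_i|a_i|^q\big)^{1/q},\qquad
\|M\|_q=\big(\E N^{-1}\operatorname{Tr}(MM^{\rm T})^{q/2}\big)^{1/q}.
\]
These norms increase with $q$. H\"older's inequality for Schatten norms gives
\begin{equation}\label{eq:holder}
\|\Sigma M\|_q\le\kappa\|M\|_q,\qquad
\|\operatorname{diag}(a)M\|_q\le\|a\|_{q_1}\|M\|_{q_2}
\quad\Big(\frac1q=\frac1{q_1}+\frac1{q_2}\Big).
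\end{equation}
Let $G,G'$ be independent standard Gaussian vectors, and let $\nabla a$ denote the Jacobian of $a(G)$. For $q\ge2$,
\begin{equation}\label{eq:pisier}
\|a-\E a\|_q\le\|a(G)-a(G')\|_q\le2\sqrt q\,\|\nabla a\|_q .
\end{equation}
To see this, apply the Maurey--Pisier inequality $\E|f(G)-f(G')|^q\le(\pi/2)^q\E|\nabla f(G)\cdot G'|^q$ \cite{Pisier} to each coordinate. Then use $\sum_i(MM^{\rm T})_{ii}^{q/2}\le\operatorname{Tr}(MM^{\rm T})^{q/2}$.

A \emph{circuit} of depth $d$, with input $b\in\R^N$ satisfying $|b|\le1$, is a recursion
\[
V_t=g_t(b,Y_1,\dots,Y_{t-1})\quad(t\le d+1),\qquad Y_t=\Sigma V_t+Z_t\quad(t\le d).
\]
Here $V_t,Y_t,Z_t$ are matrices with $N$ rows, and the columns of the $Z_t$ are independent with law $\mathcal N(0,\Sigma)$. Each $g_t$ is a $C^2$ map applied row by row, and it does not depend on $N$ or $\Sigma$. The \emph{output} is the single column $y=V_{d+1}$. The columns of $V_1,\dots,V_d$ are the \emph{queries}.

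The \emph{size} is a common bound for $d$, the total number of columns, and, for each component of each $g_t$, its value at $0$ and all its first and second partial derivatives. The \emph{cost} is the supremum of $\E\sum_v|v|^2$ over $N$, $b$, and $\Sigma\in\mathcal S(\kappa)$, where $v$ runs over the queries.

Given a size $\Lambda$ and an accuracy $\eta\in(0,1)$, call a number \emph{moderate} if it is at most $\exp^{\circ C}(\max\{\Lambda,\kappa,1/\eta\})$. The number $C$ of iterated exponentials is an absolute constant. Every column of a circuit has a moderate $\|\cdot\|_2$ norm. It also has a moderate Euclidean Lipschitz constant as a function of the noise, or of the standard Gaussians generating the noise.

\begin{lemma}\label{lem:plus}
Let a circuit have depth $d\ge1$, size $\Lambda$, cost $\gamma$, and output $y$. Then there is a circuit of depth at most $2d$, moderate size, and cost at most $(d+2)\gamma+\eta$, whose output $y'$ satisfies
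\[
|\E y'-(\E y)_+|\le\eta
\]
for all $N$, all $|b|\le1$, and all $\Sigma\in\mathcal S(\kappa)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Taylor polynomials.} For a function $g$, let $g_h$ be its convolution with $h^{-1}\rho(\cdot/h)$ in every variable. Put
\[
P(x;y)=\sum_{|\beta|\le D}\partial^\beta g_h(y)\,x^\beta/\beta! .
\]
If $g$ is a component of some $g_t$, then Eq.~\eqref{eq:bern} gives $|\partial^\beta g_h|\le\Lambda h^{1-|\beta|}$ for $\beta\ne0$. With $|x|_1=\sum_j|x_j|$, Taylor's theorem yields
\begin{equation}\label{eq:taylor}
|\partial_{x_j}P(x;y)-\partial_jg(y+x)|\le C\Lambda^2h+\Lambda\,\frac{(|x|_1/h)^D}{D!}.
\end{equation}
For $g(y)=y_+$, we have in the same way
\begin{equation}\label{eq:taylor2}
|P(x;y)-(y+x)_+|\le Ch+h\,\frac{(|x|/h)^{D+1}}{(D+1)!}.
\end{equation}

Let $A$ be a moderate integer exceeding $\Lambda$, $\kappa$, $1/\eta$, the Lipschitz constants of all columns, and a large absolute constant. Put $q_{d+2}=A$ and $q_t=q_{t+1}^{20}$. For $t\le d+1$, let $P_t$ be the polynomial of $g_t$ with $h=q_t^{-6}$ and $D=q_t^{18}$. Its increment in the argument $b$ is always zero. Let $P_{d+2}$ be the polynomial of the positive part, with the same choice of parameters.

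\emph{Step 2: a polynomial in $\Sigma$ close to $(\E y)_+$.} Write $V_t(z),Y_t(z)$ for the circuit run with noise $z$. Make independent runs with noises $Z^0,\dots,Z^{d+1}$, and denote their values by $V_t^j,Y_t^j$. Define recursively
\begin{align*}
\tilde V_t(z)&=P_t\big(\tilde Y_{<t}(z)-Y^0_{<t};\ b,Y^0_{<t}\big),\\
\bar V_t(z)&=\tilde V_t(z)-\tilde V_t(Z^t)+V_t^t,\\
\tilde Y_t(z)&=\Sigma\bar V_t(z)+z_t .
\end{align*}
The function $\tilde V_t$ depends only on runs $0,\dots,t-1$. Let $z$ be a copy of the noise that is independent of runs $0,\dots,t$, and put $F_t=\tilde V_t-V_t$. Then
\begin{equation}\label{eq:control}
\E\bar V_t(z)=\E V_t,\qquad \bar V_t(z)-V_t(z)=F_t(z)-F_t(Z^t).
\end{equation}
The error is thus a difference of two conditionally independent copies. This allows us to use Eq.~\eqref{eq:pisier}, although $\Sigma$ need not be bounded on $\ell_q$.

We claim that every column of $F_t$ satisfies $\|\nabla F_t\|_{q_t}\le1/q_t$, where $\nabla$ acts on the Gaussians generating $z$. For $t=1$, the Jacobian vanishes.

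Assume the claim for all $s<t$. Let $q=q_t$ and $Q=2qD=2q^{19}$, so that $Q\le q_s$. Apply Eqs.~\eqref{eq:holder}, \eqref{eq:pisier}, and \eqref{eq:control}, conditionally on the earlier runs. For each column,
\[
\|\tilde Y_s-Y_s\|_Q\le2A/\sqrt Q,\qquad\|\nabla(\tilde Y_s-Y_s)\|_Q\le A/Q .
\]
The increment $x=\tilde Y_{<t}(z)-Y^0_{<t}$ therefore satisfies $\||x|_1\|_Q\le4A^2\sqrt Q$, and
\begin{equation}\label{eq:rem}
\Big\|\frac{(|x|_1/h)^D}{D!}\Big\|_{2q}
\le\Big(\frac{CA^2\sqrt Q}{hD}\Big)^D\le(Cq^{-1/2})^D\le2^{-D}.
\end{equation}
By Eq.~\eqref{eq:taylor} and the bound on second derivatives, $\|\partial_jP_t-\partial_jg_t\|_{2q}\le Cq^{-4}$, where $\partial_jg_t$ is evaluated at $(b,Y_{<t}(z))$. The chain rule gives
\[
\nabla F_t=\sum_j\Big(\operatorname{diag}(\partial_jP_t-\partial_jg_t)\,\nabla\tilde Y_{(j)}
+\operatorname{diag}(\partial_jg_t)\,\nabla(\tilde Y_{(j)}-Y_{(j)})\Big),
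\]
where $j$ runs over the earlier columns. By Eq.~\eqref{eq:holder}, its $q$-norm is at most $A(CAq^{-4}+A^2/Q)\le1/q$. This proves the claim.

Now take $q=A$ and $Q=2q^{19}$. Let $\bar u$ be the average of $\bar V_{d+1}(z)$ over $Q^2$ further independent noises $z$. The corresponding average of $y(z)$ has Lipschitz constant at most $A/Q$. The claim and Eq.~\eqref{eq:pisier} give
\[
\|\bar u-\E y\|_Q\le4A/\sqrt Q,\qquad\|\bar u-y^0\|_Q\le4A\sqrt Q,
\]
where $y^0=V^0_{d+1}$. Put $y^*=P_{d+2}(\bar u-y^0;y^0)$. By Eq.~\eqref{eq:taylor2} and the calculation in Eq.~\eqref{eq:rem},
\begin{equation}\label{eq:ystar}
\|y^*-(\E y)_+\|_2\le\eta/2 .
\end{equation}

\emph{Step 3: noisy evaluation.} The further noises $z$ can be observed at no cost, by zero queries. The noises of the runs are $Z_s^t=Y_s^t-\Sigma V_s^t$. Substitute this expression, and unfold $y^*$ into a formula tree without shared subexpressions.

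The tree has a moderate number of nodes. Its leaves are row-wise $C^2$ functions of observed columns. Its other nodes are linear combinations, coordinatewise products, and multiplications by $\Sigma$. At most $d$ multiplications by $\Sigma$ lie on any path.

Each factor of a product is either a bounded leaf $\partial^\beta g_h$ with $\beta\ne0$, or has mean zero. Indeed, the other factors are $\bar u-y^0$ and columns of $\tilde Y_s(z)-Y_s^0$. In the latter, $z$ is a further noise or is $Z^t$ with $t>s$, so Eq.~\eqref{eq:control} applies.

Say that a multiplication $a\mapsto\Sigma a$ has level $j$ if the longest chain of multiplications ending at it has length $j$. Replace it by
\[
a\mapsto\Sigma a+Z/\delta_j=\big(\Sigma(\delta_ja)+Z\big)/\delta_j ,
\]
with a new noise column $Z$. This uses the query $\delta_ja$. Different children of a node use disjoint new noises. Hence the expectation of every node is unchanged, and centered factors remain centered.

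Count each $Z/\delta_j$ as a leaf, and let $S$ be the number of nodes. Let $L\ge\kappa$ bound the coefficients, the bounded leaves, and the Lipschitz constants and $\|\cdot\|_2$ norms of all leaves. For any $Q\ge2S$, put $W=2QSL$. A node $a$ whose subtree has $s$ nodes satisfies
\begin{equation}\label{eq:moments}
\|\nabla a\|_{Q/s}\le W^{2s-1},\qquad\|a\|_2\le W^{2s},\qquad
\|a\|_{Q/s}\le W^{2s}\ \text{ if $a$ is a factor},
\end{equation}
where $\nabla$ now acts on all the Gaussians. We prove this by induction on $s$. For a product whose factors have $s_i$ nodes, use Eq.~\eqref{eq:holder} with exponents $Q/s_i$. Linear nodes multiply the first two bounds by at most $SL$. The third bound follows from Eq.~\eqref{eq:pisier} for a centered factor, and is immediate for a bounded leaf.

The argument $a$ of a multiplication of level $j$ involves only $\delta_1,\dots,\delta_{j-1}$. Applying Eq.~\eqref{eq:moments} to its subtree, we can choose the $\delta_j$ successively so that
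\begin{equation}\label{eq:delta}
\delta_j^2(\|a\|_2+1)^2\le\eta/S .
\end{equation}
Each level multiplies $\log(SL/\eta)$ by at most $CS$. There are at most $d$ levels, so $L$ remains moderate.

\emph{Step 4: truncation.} Let $K\ge1$. Choose a smooth $1$-Lipschitz function $\tau$ that is the identity on $[-K,K]$ and satisfies $|\tau|\le2K$ and $|\tau''|\le C$. Apply $\tau$ to every factor, and denote the new value of a node $a$ by $a^K$. For a product with $k$ factors, coordinatewise,
\[
\Big|\prod_i\tau(a_i^K)-\prod_ia_i\Big|
\le(2K)^{k-1}\sum_i|a_i^K-a_i|+2K^{-S-1}\sum_i|a_i|^{2S+1}.
\]
Along any path, the exponents $k-1$ sum to at most $S$. Every node therefore satisfies
\[
\|a^K-a\|_2\le2S(2L)^SK^{-1}\max_{\text{factors }a_i}\|a_i\|_{4S+2}^{2S+1}.
\]
By Eq.~\eqref{eq:moments} with $Q=(4S+2)S$, a moderate $K$ makes this at most $\eta/2$.

The truncated formula is a circuit. Its first $d$ layers perform the runs and the zero queries, and its next $d$ layers perform the new queries by level. Its maps are compositions of at most $S$ maps with moderate first and second derivatives, so its size is moderate. Equation \eqref{eq:delta} bounds the added cost by $\eta$, and Eq.~\eqref{eq:ystar} bounds the bias by $\eta$.
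\end{proof}

\section{Lagrange multiplier method and proof of Theorem \ref{thm:upper}}\label{app:est}

The zero estimator has relative error $1$, so we may assume $\kappa\le L_N^2$. Let $T=\lfloor cL_N\rfloor$, with $c$ small, and put $\delta=3e^{-T/(2\sqrt\kappa)}$. For the same reason, we may assume $\delta\le1/2$. We first estimate
\[
\Phi(b)=\max_{w\ge0}\{2\ip bw-\ip w{\Sigma w}\}=\ip b{w^*}=\ip{w^*}{\Sigma w^*},
\]
where $w^*$ is the maximizer.

\subsection{Acceleration}

Put $F(w)=\frac12\ip w{\Sigma w}-\ip bw$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Starting from $w^0=w^{-1}=0$, let
\[
v^k=w^k+\beta(w^k-w^{k-1}),\qquad w^{k+1}=\big(v^k-(\Sigma v^k-b)/\kappa\big)_+ .
\]
Since $F$ is $1$-strongly convex and $\kappa$-smooth, Theorem 10.42 of Ref.~\cite{Beck} gives
\[
F(w^T)-F(w^*)\le(1-\kappa^{-1/2})^T\big(F(0)-F(w^*)+\tfrac12|w^*|^2\big)\le e^{-T/\sqrt\kappa}\,\Phi(b).
\]
With $h=w^T-w^*$, the left-hand side is the sum of the nonnegative terms $\ip{\Sigma w^*-b}h$ and $\frac12\ip h{\Sigma h}$. Write $\ip bh=\ip{\Sigma w^*}h-\ip{\Sigma w^*-b}h$ and apply the Cauchy--Schwarz inequality. We obtain
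\begin{equation}\label{eq:det}
|\ip b{w^T}-\Phi(b)|\le\delta\,\Phi(b).
\end{equation}

Let $|b|\le1$. Given circuits with outputs $y_k$ and $y_{k-1}$, run them side by side and form $v=y_k+\beta(y_k-y_{k-1})$. Make one more query $Y=\Sigma(\sigma v)+Z$, where $1/\sigma$ is moderate and large enough that the query costs at most $\eta$. Apply Lemma \ref{lem:plus} to the output $v-(Y/\sigma-b)/\kappa$, and call the result $y_{k+1}$.

Starting from $y_0=y_{-1}=0$, the depths are at most $2^{k+1}$. After $T$ steps, the cost is at most $2^{CT^2}\eta$, and $|\E y_T-w^T|\le3^T\eta$. Choose $\eta=2^{-C'T^2}$ so that both are at most $e^{-10T}$.

Each step adds an absolute number of exponentials to the size. The final size and Lipschitz constants are thus at most $\exp^{\circ CT}(1)$. This is at most $\log N$ when the constant in the definition of $T$ is small. By the Gaussian Poincar\'e inequality, $\ip b{y_T}$ then has variance at most $(\log N)^2/N$.

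\subsection{Answering queries from the sample}

A zero query is answered by a fresh return vector. For a query $v\ne0$, take $n=\lceil\kappa N|v|^2\rceil+1$ fresh returns. Put $g_\mu=v\cdot x_\mu$ and $\tau^2=v^{\rm T}\Sigma v\le n$. Choose a unit vector $a\in\R^n$, as a measurable function of $g$, such that
\[
a\cdot g=\min\{\|g\|^2/n,\ \|g\|\}.
\]
We answer the query by $\sum_\mu a_\mu x_\mu$.

Write $x_\mu=g_\mu\Sigma v/\tau^2+x_\mu^\perp$, where the $x_\mu^\perp$ are independent of $g$. With an auxiliary standard Gaussian $\zeta$, the vector $Z=\sum_\mu a_\mu x_\mu^\perp+\zeta\Sigma v/\tau$ has law $\mathcal N(0,\Sigma)$ given the past. The answer equals
\[
\Sigma v+Z+\frac{\Sigma v}\tau\Big(\frac{a\cdot g-\tau^2}\tau-\zeta\Big).
\]
Since $\tau^2\le n$, we have $|a\cdot g-\tau^2|\le|\|g\|^2/n-\tau^2|$. Also $\|\Sigma v/\tau\|^2\le\kappa$. The last term therefore has mean square at most $3\kappa/N$ in the norm $|\cdot|$.

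By the Lipschitz bound, each column of the simulated circuit is within $N^{-1/3}$ in $\|\cdot\|_2$ of the ideal circuit with noises $Z$. The expected number of returns requested is then at most $Ne^{-8T}$. Let $\hat\Phi(b)$ be the simulated value of $\ip b{y_T}$, or $0$ if more than $N$ returns are requested. The latter event has probability at most $e^{-8T}$. Extending the estimator by homogeneity, we obtain
\begin{equation}\label{eq:sto}
\E\big|\hat\Phi(b)-\ip b{w^T}\big|\le e^{-T}|b|^2\qquad(b\in\R^N).
\end{equation}

\subsection{The frontier}

Lagrangian duality for the quadratic program \eqref{eq:primal} gives
\begin{equation}\label{eq:lagrange}
\ve(R)=\max_{k\in\R,\ \theta\ge0}\big\{k+\theta R-\tfrac12\Phi(ke+\theta r)\big\}.
\end{equation}
At the optimum, $k+\theta R=\Phi(ke+\theta r)=2\ve(R)$.

For $R\le\bar R$, we have $\ve(R)+\theta/L_N\le\ve(R+1/L_N)\le\kappa L_N^2/2$, so $\theta\le L_N^5$. If $\theta>0$, the return constraint is active, and $|R|\le\sqrt{2\ve(R)}\le L_N^2$. In all cases, $|k|,\theta\le L_N^8$.

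Take a grid of mesh $e^{-T/4}$ in this box, including the line $\theta=0$. Define $\hat\ve(R)$ by maximizing Eq.~\eqref{eq:lagrange} over the grid, with $\hat\Phi$ in place of $\Phi$. Summing Eq.~\eqref{eq:sto} over the grid bounds the expected largest error by $CL_N^{32}e^{-T/2}$. Since $\sqrt\Phi$ is $1$-Lipschitz for $|\cdot|$, discretization costs at most $CL_N^8e^{-T/4}$.

It remains to account for Eq.~\eqref{eq:det}. By homogeneity, replacing $\Phi$ by $(1-\delta)\Phi$ in Eq.~\eqref{eq:lagrange} gives $\ve(R)/(1-\delta)$. Replacing it by $(1+\delta)\Phi$ at the optimal multipliers gives $(1-\delta)\ve(R)$. Since $\ve(R)\ge1/2$, the expected uniform relative error is at most $2\delta+Ce^{-T/5}$. This proves Theorem \ref{thm:upper}. \qed

\section{The quenched value and proof of Theorem \ref{thm:plug}}\label{app:plug}

Theorem \ref{thm:lower} gives the lower bound $cN/p$. For the other term, compare $\Sigma=I$ with $\Sigma=I+h\,ee^{\rm T}/N$, where $h=p^{-1/2}$. Their minimal risks are $1/2$ and $(1+h)/2$. The Kullback--Leibler divergence between the sample laws is at most $ph^2/4=1/4$. Le Cam's two-point argument gives $\Delta\ge c/\sqrt p$.

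For the upper bound, let $\mathcal K$ be the set $\Sigma^{1/2}\mathcal P$, scaled so that its point $u$ of least norm has $\|u\|=1$. Let $S$ be the sample covariance of the whitened returns. Then
\[
0\le\ve^{\rm q}_{\min}/\ve_{\min}=\min_{v\in\mathcal K}v^{\rm T}Sv\le X,\qquad X=u^{\rm T}Su,
\]
where $\E X=1$ and $\E(X-1)^2=2/p$. This suffices when $p<16N$.

When $p\ge16N$, Eq.~\eqref{eq:DS} gives $S\succeq I/4$ except with probability $e^{-p/32}$. By convexity, $u\cdot z\ge0$ whenever $u+z\in\mathcal K$. On the event $S\succeq I/4$, therefore,
\[
(u+z)^{\rm T}S(u+z)\ge X+2z^{\rm T}(S-I)u+\tfrac14\|z\|^2\ge X-4\|(S-I)u\|^2 .
\]
Finally, $\E\|(S-I)u\|^2=(N+1)/p$, and the exceptional event contributes at most $Ce^{-p/64}$. This proves the theorem. \qed

\end{document}
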